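# Sharp Limits of Finite-Context Risk Heads on Markov Failure Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk head issues failure warnings from the last $L$ observations and does not remember whether it has already warned. We bound what this costs in event recall and pointwise false positive rate (FPR), for any forecaster, network, or training loss. Our setting is a fully observed, stationary, finite Markov chain with warning horizon $H$. Heads may be randomized and tailored to the chain.

At equal FPR, some head always keeps half the recall of any causal policy. A random-walk example shows that one half is optimal as $H/L\to\infty$, even against a rule with one bit of memory. To keep a fraction $1-\varepsilon$ of the recall, the FPR multiplier needed in the worst case over chains and horizons is exactly $1/\varepsilon-1$ for $L=1$. For every $L\ge2$ and $\varepsilon\le1/2$, it lies between $\kappa^2$ and $\kappa^2+\log(1/\varepsilon)$, where $\kappa=\log(e/(2\varepsilon))$. Finally, for $H\ge2$ and $L/H\to\infty$, the worst-case fraction of recall lost at equal FPR is asymptotic to $(H-1)/(2L)$.

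## 1 Introduction

Failure warnings are often scored in two units. A failure counts as caught if at least one warning precedes it within the horizon, while every warning during safe operation counts as a false positive. A second warning soon after the first therefore has the full cost and little benefit.

Anonymous (2026) improves both metrics by attaching a risk head to a frozen forecaster. The head combines forecast and degradation features, applies a bounded logit correction, and is trained with graded targets and three penalties. In that paper's controlled comparison, every method thresholds a score computed from a short context. We ask how far any method of this form can go.

The obstacle is that such a head cannot tell a first excursion into a risky state from a repeated one. Our contributions measure this obstacle for randomized heads on fully observed, stationary, finite Markov chains:

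- **A lower bound for all heads.** On a random-walk degradation process with $H/L\to\infty$, a one-bit rule catches almost every failure. Every head with at most $K\ge1$ times its FPR misses a fraction at least $\frac e2e^{-\sqrt K}-o(1)$ of them. At $K=1$ this is one half.
- **Heads that match the bound.** For every chain, horizon, and policy, one observation suffices to lose at most half the recall at $K=1$. Two observations suffice to come within a factor $\sqrt e$ of the bound for every $K\ge1$. With one observation, the worst-case loss is $1/(1+K)$.
- **Finite bounds at equal FPR.** For $H\ge2$, the worst-case fraction of recall lost is at least $1/4$ whenever $L<H$. It is $(1+o(1))(H-1)/(2L)$ as $L/H\to\infty$.

## 2 Related Work

**Risk scores and alarm policies.** Temporal label smoothing (Yèche et al., 2023) changes what a score learns, and is used by Anonymous (2026) and Koshizuka & Yaguchi (2026). Other work adds memory to the alarm rule through silencing (Hyland et al., 2020; Yèche et al., 2024) or deadbands and delay timers (Adnan et al., 2011). These studies evaluate particular rules. We are not aware of earlier bounds comparing the best finite-context head with arbitrary causal policies under these metrics.

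**Memoryless policies and coverage.** Replacing a policy by its conditional action probabilities preserves additive rewards (Derman & Strauch, 1966). Event recall is instead a coverage objective. Independent rounding of a random set keeps a fraction $1-1/e$ of such an objective (Agrawal et al., 2010), and our example shows that this constant fails here. For submodular decision processes, Prajapat et al. (2024) give a $1-c$ guarantee under curvature $c$. This is vacuous for event recall, where a repeated warning can add nothing.

**Borrowed techniques.** Our one-step head rescales the Derman–Strauch policy, and its analysis resembles the rounding argument of Alaei (2014). The long-context head uses the sliding minimum of Schleimer et al. (2003). The lower bounds use the induction behind the local lemma (Erdős & Lovász, 1975) and averaging over cycles, as in bounds for sampling schemes (Kille et al., 2025). The main new steps are the two-step construction and the matching random-walk bound.

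## 3 Problem formulation

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a finite set. The state determines a flag $N_t\in\{0,1\}$, which records a failure between observations $t-1$ and $t$. Repair or replacement is immediate. For an integer horizon $H\ge1$, define

$$G_t=\prod_{j=1}^H(1-N_{t+j}),\qquad I_t=\{s:\ t-H<s\le t,\ N_{s+1}=\dots=N_t=0\}.$$

Observation $t$ is *safe* if $G_t=1$, and $I_t$ is the warning set of a failure at time $t+1$. We call such a chain a *process* if failures and safe observations both have positive probability.

A *policy* is a $\{0,1\}$-valued sequence $(A_t)$ that is jointly stationary with $Z$ and causal. Causality means that, given $Z_t$, the history $(Z_s,A_s)_{s\le t}$ is independent of $(Z_u)_{u>t}$. A policy may use randomness and unlimited memory. With $W_t=\max_{s\in I_t}A_s$, its event recall and FPR are

$$R(A)=\Pr(W_t=1\mid N_{t+1}=1),\qquad \beta(A)=\Pr(A_t=1\mid G_t=1).$$

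An *$L$-head* is a policy of the form

$$B_t=f(Z_{t-L+1},\dots,Z_t,\ U_{t-L+1},\dots,U_t),$$

where $f$ is measurable and the $U_t$ are i.i.d. uniform variables independent of $Z$. They represent sensor noise or deliberate randomization.

For example, any frozen forecaster with context $L$, followed by any network and a threshold, is an $L$-head. The head of Anonymous (2026) also reads the asset's initial mean, which is a constant on one long record.

We study two worst-case quantities.

- $K_L(\varepsilon)$ is the infimum of all $K$ with the following property. For every horizon, process, and policy $A$, some $L$-head $B$ has $R(B)\ge(1-\varepsilon)R(A)$ and $\beta(B)\le K\beta(A)$.
- $\Delta(L,H)$ is the infimum of all $\varepsilon$ for which that property holds with $K=1$ and the fixed horizon $H$.

## 4 Method

Each construction turns a given policy $A$ into a head. Write

$$a_t=\Pr(A_t=1\mid Z_t),\qquad X_t=\Pr(W_t=1\mid Z_t).$$

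Thus $X_t$ is the probability, given only the present state, that $A$ has issued a warning that is still valid.

### 4.1 A one-step head

Given $K>0$, warn with probability $\min\{1,Ka_t\}$, using $U_t$ to make the decision.

### 4.2 A two-step head

Fix $0<\varepsilon\le1/2$ and $\kappa=\log(e/(2\varepsilon))\ge1$. On $[0,1]$, define

$$v(x)=\begin{cases}1-\kappa x/2,&x\le1/\kappa,\\ \tfrac12e^{1-\kappa x},&x\ge1/\kappa,\end{cases}\qquad \ell(x)=-\log v(x). \tag{1}$$

Both functions are convex, with $v(0)=1$ and $v(1)=\varepsilon$. The head will keep its own conditional probability of having no valid warning at most $v(X_t)$.

Put $X_t^-=(1-N_t)X_{t-1}$ and $\bar X_t=\mathbb E[X_t^-\mid Z_t]$. Choose $\theta_t\ge1$ as a function of $Z_t$ so that

$$\mathbb E\big[\min\{v(X_t^-),1/\theta_t\}\mid Z_t\big]=v(\bar X_t).$$

Lemma 1 in Appendix A shows that this is possible. Set

$$J_t=\big(\log(\theta_tv(X_t^-))\big)_+,\qquad \lambda_t=J_t+\big(\ell(X_t)-\ell(\bar X_t)\big)_+ .$$

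Using $U_t$, the head warns with probability

$$1-\exp\{-\lambda_t-\ell(X_t)/H\}. \tag{2}$$

This probability depends only on $(Z_{t-1},Z_t)$. The term $J_t$ targets transitions from unusually poorly covered states. The other part of $\lambda_t$ follows increases in coverage, and $\ell(X_t)/H$ replaces warnings that expire.

### 4.3 A long-context head

Split each $U_c$ into an independent uniform priority and a seed. The seed generates a *copy* $(Z^c,A^c)$ as follows.

1. Set $Z^c_t=Z_t$ for $t\ge c$.
2. Draw a virtual history $(Z^c_s,A^c_s)_{s\le c}$ from the conditional law of $(Z_s,A_s)_{s\le c}$ given $Z_c$.
3. For $t>c$, draw $A^c_t$ from the policy's conditional law given the copy's states through $t$ and its earlier decisions.

The same sampling rules are used for every $c$. Let $c_t$ be the time of smallest priority in $(t-L,t]$. The head outputs $B_t=A_t^{c_t}$.

## 5 Statistical properties

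We give guarantees for the three heads, a lower bound for all heads, and the resulting worst-case values. All statements use the model of Section 3. Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

**What a head can guarantee.**

**Proposition 1** (Guarantees)**.** *For every horizon, process, and policy $A$:*

*(a) The one-step head has $R(B)\ge\frac K{1+K}R(A)$ and $\beta(B)\le K\beta(A)$.*

*(b) The two-step head has $R(B)\ge(1-\varepsilon)R(A)$ and $\beta(B)\le(\kappa^2+\log(1/\varepsilon))\beta(A)$.*

*(c) The long-context head has $R(B)\ge\big(1-\frac{H-1}{2L+2}\big)R(A)$ and $\beta(B)=\beta(A)$.*

**What no head can avoid.** Define the continuous decreasing function

$$m(K)=\begin{cases}1/(1+K),&0<K\le1,\\ \tfrac12e^{1-\sqrt K},&K\ge1.\end{cases}$$

**Theorem 1** (Lower bound)**.** *For all $K,\eta>0$ there is $h_0$ such that the following holds whenever $H\ge h_0L$. There are a process and a policy $A$ with one bit of memory such that $R(A)\ge1-\eta$, while every $L$-head with $\beta(B)\le K\beta(A)$ has*

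$$R(B)\le1-m(K)+\eta.$$

The head in this theorem sees the exact Markov state. It can therefore compute the exact distribution of every future observation and of the failure time. Better forecasts cannot remove the gap.

**The false positive cost of recall.**

**Theorem 2** (Worst-case FPR multiplier)**.** *Let $0<\varepsilon<1$. If $L=1$ or $\varepsilon\ge1/2$, then $K_L(\varepsilon)=1/\varepsilon-1$. If $L\ge2$ and $\varepsilon\le1/2$, then*

$$\log^2\frac e{2\varepsilon}\ \le\ K_L(\varepsilon)\ \le\ \log^2\frac e{2\varepsilon}+\log\frac1\varepsilon .$$

A second observation thus reduces the multiplier from $1/\varepsilon-1$ to $(1+o(1))\log^2(1/\varepsilon)$. No fixed number of further observations changes the leading term.

In terms of lost recall, the worst case for $L\ge2$ and $K\ge1$ lies between $m(K)$ and $\sqrt e\,m(K)$. For the upper bound, use Proposition 1(b) with $\kappa=\sqrt K-1/2$ when $K\ge9/4$, and Proposition 1(a) otherwise.

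**Recall at equal FPR.**

**Theorem 3** (Worst-case loss)**.** *For all $L\ge1$ and $H\ge2$,*

$$\frac{H-1}{2L+6H}\ \le\ \Delta(L,H)\ \le\ \min\Big\{\frac12,\ \frac{H-1}{2L+2}\Big\}.$$

*Moreover, $\Delta(L,H)\ge1/4$ if $L<H$, and $\Delta(L,H)\to1/2$ as $H/L\to\infty$.*

## 6 Worst-case processes

Each example starts from a stationary finite chain, called the *skeleton*, with a set of *critical* states. Given the skeleton, a failure follows each visit to a critical state independently with a small probability $r$. Repair leaves the skeleton unchanged. The state $Z_t$ consists of the skeleton state and $N_t$.

**Slow random walk.** A degradation level in $\{0,\dots,n\}$ is updated once per block of $L$ observations. The skeleton records the level and the position within the block.

- From $1,\dots,n-1$, the level moves up or down with probability $1/2$ each.
- From $n$, it stays or moves down with probability $1/2$ each.
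- From $0$, it moves up with probability $\delta/2$ and otherwise stays.

The last observation of a block at level $n$ is critical. The comparison policy is a deadband rule. It is armed at level $0$. At a critical observation, if armed, it warns once and disarms.

**Two states.** The skeleton moves from $0$ to $1$ with probability $\delta$, and from $1$ to $0$ with probability $1/n$. State $1$ is critical. The policy warns on entering it.

**Periodic load.** The skeleton cycles through $H-1$ phases, one of which is critical. The policy warns at every second critical observation, with uniformly random parity.

## 7 Results

Table 1 evaluates Theorem 2, together with the trivial bound $K_L\le K_1$.

Table 1: Worst-case FPR multiplier needed to keep a given fraction of a policy's event recall. Intervals are rounded outward.

| Recall kept | $L=1$ | Any fixed $L\ge2$ |
|---|---|---|
| 50% | 1 | 1 |
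| 80% | 4 | 3.67 to 4 |
| 90% | 9 | 6.80 to 9 |
| 99% | 99 | 24.1 to 28.8 |
| 99.9% | 999 | 52.0 to 59.0 |

Anonymous (2026) uses contexts of 8 or 16 rows and warning intervals of 30 or 180 rows. All four of its settings have $L<H$, so Theorem 3 places the worst-case loss at those lengths between 25% and 50%. This concerns the worst process and does not estimate the loss on the four datasets.

## 8 Discussion

The two-step guarantee can be approached without knowing $A$. Consider heads that warn with probability $1-e^{-g(Z_{t-1},Z_t)}$ for some $g\ge0$. Their miss probability is

$$\mathbb E\Big[\exp\Big(-\sum_{s\in I_t}g(Z_{s-1},Z_s)\Big)\Bigm|N_{t+1}=1\Big].$$

This is the convex objective of search for a moving target (Brown, 1980). The proof of Proposition 1(b) bounds the linear cost $\mathbb E[g\mid G_t=1]$. Minimizing the objective with this cost at most $(\kappa^2+\log(1/\varepsilon))b$ therefore has value at most $1-(1-\varepsilon)\sup_{\beta(A)\le b}R(A)$.

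The upper bounds require an observed Markov state, a known process law, and randomized decisions. They do not address learning from few failures, precision, or lead time. The additive gap $\log(1/\varepsilon)$ in Theorem 2 remains open, as does the exact value of $\Delta(L,H)$ when $L$ and $H$ are comparable.

## 9 Conclusion

On Markov failure processes, a finite-context head has a limit that no forecaster or loss can remove. When the horizon is long relative to the context, the best head can lose half the recall of a one-bit rule at equal FPR. Keeping all but a fraction $\varepsilon$ can require about $\log^2(1/\varepsilon)$ times the false positives, and a randomized two-step head attains that rate.

## References

N. A. Adnan, I. Izadi, and T. Chen. On expected detection delays for alarm systems with deadbands and delay-timers. *Journal of Process Control*, 21, 2011.

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. In *SODA*, 2010.

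S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43, 2014.

Anonymous. Statistical risk heads for failure warning across time-series forecasters. Submission to ICLR 2027, 2026.

S. S. Brown. Optimal search for a moving target in discrete time and space. *Operations Research*, 28, 1980.

C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37, 1966.

P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

S. L. Hyland et al. Early prediction of circulatory failure in the intensive care unit using machine learning. *Nature Medicine*, 26, 2020.

B. Kille, R. Groot Koerkamp, D. McAdams, A. Liu, and T. J. Treangen. A near-tight lower bound on the density of forward sampling schemes. *Bioinformatics*, 41, 2025.

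T. Koshizuka and T. Yaguchi. Horizon-aware early event prediction for tokamak disruption alarms. arXiv:2609.24443, 2026.

M. Prajapat, M. Mutný, M. N. Zeilinger, and A. Krause. Submodular reinforcement learning. In *ICLR*, 2024.

S. Schleimer, D. S. Wilkerson, and A. Aiken. Winnowing: Local algorithms for document fingerprinting. In *SIGMOD*, 2003.

H. Yèche, A. Pace, G. Rätsch, and R. Kuznetsova. Temporal label smoothing for early event prediction. In *ICML*, 2023.

H. Yèche, M. Burger, D. Veshchezerova, and G. Rätsch. Dynamic survival analysis for early event prediction. arXiv:2403.12818, 2024.

## A Proofs of the guarantees

Causality gives

$$R(A)=\mathbb E[X_t\mid N_{t+1}=1],\qquad \mathbb E[G_tA_t]=\mathbb E[G_ta_t],\qquad \mathbb E[G_tW_t]=\mathbb E[G_tX_t].$$

The same identities hold for a head. To compare recalls, it therefore suffices to compare coverage probabilities given $Z_t$.

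### A.1 The one-step head

Let $b=\min\{1,Ka\}$, viewed as a function of the state. The FPR bound follows from $b\le Ka$.

Let $x_k$ and $y_k$ be the coverage probabilities of $A$ and $B$, given the current state, when $H$ is replaced by $k$. Then $x_0=y_0=0$. Define $(Tf)(Z_t)=(1-N_t)\mathbb E[f(Z_{t-1})\mid Z_t]$. By causality and the independence of $U_t$,

$$x_k\le Tx_{k-1}+a,\qquad y_k=b+(1-b)Ty_{k-1}.$$

Put $\rho=K/(1+K)$ and suppose $y_{k-1}\ge\rho x_{k-1}$. At states with $b=1$ we have $y_k=1$. At all other states $b=Ka$, and $Tx_{k-1}\le1$ gives

$$y_k\ge\rho Tx_{k-1}+b(1-\rho)=\rho(Tx_{k-1}+a)\ge\rho x_k.$$

Induction up to $k=H$ proves Proposition 1(a). □

### A.2 The cost of one transition

Let $\psi(x)=\frac12(\kappa x-1)_+^2$. The functions $v$ and $\psi$ are continuously differentiable, and $v''=\psi''v$ away from $1/\kappa$. Direct differentiation gives

$$0\le\ell'+\psi'\le\kappa^2\quad\text{on }[0,1]. \tag{3}$$

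**Lemma 1.** *Let $X\in[0,1]$ have mean $\mu$. There is $\theta\ge1$ with $\mathbb E\min\{v(X),1/\theta\}=v(\mu)$. For any such $\theta$, the variable $J=(\log(\theta v(X)))_+$ satisfies*

$$\mathbb E[e^{-J}v(X)]=v(\mu),\qquad \mathbb EJ\le\mathbb E\psi(X)-\psi(\mu).$$

*Proof.* The map $\theta\mapsto\mathbb E\min\{v(X),1/\theta\}$ is continuous and tends to zero. At $\theta=1$ it equals $\mathbb Ev(X)\ge v(\mu)$. This proves existence. The identity follows from $e^{-J}v(X)=\min\{v(X),1/\theta\}$.

Define $f(x)=\theta v(x)$ where $\theta v(x)\le1$, and $f(x)=1+\log(\theta v(x))$ elsewhere. Then $f$ is continuously differentiable, $f\le\theta v$, and $f(X)=J+\theta e^{-J}v(X)$.

Away from at most two points, $f''=\theta v\psi''\le\psi''$ in the first region, and $f''=\psi''-(v'/v)^2\le\psi''$ in the second. Hence $f-\psi$ is concave. Jensen's inequality gives

$$\mathbb EJ=\mathbb Ef(X)-\theta v(\mu)\le\mathbb Ef(X)-f(\mu)\le\mathbb E\psi(X)-\psi(\mu).\qquad\square$$

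### A.3 The two-step head

**Recall.** Apply Lemma 1 to $X_t^-$ given $Z_t$. This yields

$$\mathbb E[e^{-\lambda_t}v(X_t^-)\mid Z_t]=e^{-(\ell(X_t)-\ell(\bar X_t))_+}\,v(\bar X_t)\le v(X_t). \tag{4}$$

Fix $t$. For $t-H<s\le t$, define

$$M_s=v\big(X_s\mathbf 1\{s\in I_t\}\big)\exp\Big(-\sum_{u\in I_t,\ u>s}\lambda_u\Big).$$

This is a function of $Z_s,\dots,Z_t$. We claim that $\mathbb E[M_{s-1}\mid Z_s,\dots,Z_t]\le M_s$ whenever $s-1>t-H$.

If $s\notin I_t$, then $M_{s-1}=M_s$. If $s\in I_t$, then $s-1\in I_t$ exactly when $N_s=0$, so

$$M_{s-1}=e^{-\lambda_s}v(X_s^-)\exp\Big(-\sum_{u=s+1}^t\lambda_u\Big).$$

The claim now follows from (4) and the Markov property in reversed time. Since $M_t=v(X_t)$, we obtain $\mathbb E[M_s\mid Z_t]\le v(X_t)$ for every $s$.

Given the whole state path, the head issues no warning in $I_t$ with probability

$$\exp\Big(-\sum_{u\in I_t}\lambda_u-\frac1H\sum_{u\in I_t}\ell(X_u)\Big)\le\prod_{s=t-H+1}^tM_s^{1/H}\le\frac1H\sum_{s=t-H+1}^tM_s.$$

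The first inequality uses $\lambda_u\ge0$, and the second is the arithmetic–geometric mean inequality. The head's coverage probability given $Z_t$ is therefore at least $1-v(X_t)$. By convexity of $v$, this is at least $(1-\varepsilon)X_t$.

**False positives.** We have $G_t(1-N_t)\le G_{t-1}$ and $\psi(0)=0$, so $G_t\psi(X_t^-)\le G_{t-1}\psi(X_{t-1})$. Also, $G_t$ is independent of $Z_{t-1}$ given $Z_t$. Lemma 1 and stationarity give

$$\mathbb E[G_tJ_t]\le\mathbb E\big[G_t(\psi(X_t^-)-\psi(\bar X_t))\big]\le\mathbb E\big[G_t(\psi(X_t)-\psi(\bar X_t))\big].$$

Next, $W_t\le(1-N_t)W_{t-1}+A_t$ and causality imply $X_t\le\bar X_t+a_t$. Both $\ell$ and $\psi$ are nondecreasing, so (3) gives

$$\mathbb E[G_t\lambda_t]\le\kappa^2\,\mathbb E[G_t(X_t-\bar X_t)_+]\le\kappa^2\,\mathbb E[G_tA_t].$$

If $G_t=1$ and $s\in I_t$, then $G_s=1$. Thus $G_tW_t\le\sum_{s=t-H+1}^tG_sA_s$. Convexity gives $\ell(x)\le x\log(1/\varepsilon)$, and hence

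$$\frac1H\,\mathbb E[G_t\ell(X_t)]\le\log(1/\varepsilon)\,\mathbb E[G_tA_t].$$

The probability in (2) is at most $\lambda_t+\ell(X_t)/H$. Adding the last two bounds proves Proposition 1(b). □

### A.4 The long-context head

Each copy has the law of $(Z,A)$. This holds through time $c$ by construction. At each later step, the next state follows the Markov kernel given the joint history, and the next decision follows the policy's kernel. Since the priorities are independent of the copies and $c_t\le t$, we get $\beta(B)=\beta(A)$.

Fix $t$. Let $D_s$ be the event that $N_{t+1}=1$ and $s$ is the earliest warning of $A$ in $I_t$. These events are disjoint, and their probabilities sum to $w=\Pr(N_{t+1}=1)R(A)$. Let $D_s^c$ be the same event in copy $c$. If any $D_s^{c_s}$ occurs, the head catches a failure at $t+1$.

Condition on the priorities. The sequence $c_s$ is nondecreasing. Call $j$ a *switch* if $c_j\ne c_{j-1}$, and put $q_s^c=\Pr(D_s\mid Z_u,\ u\ge c)$.

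Consider $s<s'$. If $c_s=c_{s'}$, then $D_s^{c_s}$ and $D_{s'}^{c_{s'}}$ are disjoint. Otherwise put $c=c_{s'}$. Both copies agree with $Z$ from time $c$ on, and copy $c$ uses only those states and its own seed. Given $(Z_u)_{u\ge c}$, the two events are therefore independent, with probabilities $q_s^c$ and $q_{s'}^c$.

Assign each pair of the second kind to the last switch $j\le s'$. Then $s<j\le s'$ and $c=c_j$. The intersections assigned to $j$ have total probability at most

$$\mathbb E\Big[\sum_{s<j}q_s^{c_j}\sum_{s'\ge j}q_{s'}^{c_j}\Big]\le\frac14\,\mathbb E\Big(\sum_sq_s^{c_j}\Big)^2\le\frac w4.$$

There are $H-1$ possible values of $j$. Each is a switch with probability $2/(L+1)$, because the smallest of $L+1$ priorities must lie at one of the two ends. Bonferroni's inequality gives

$$\Pr\Big(\bigcup_sD_s^{c_s}\Big)\ge w-\frac{2(H-1)}{L+1}\cdot\frac w4.$$

This proves Proposition 1(c). □

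## B Proofs of the lower bounds

### B.1 Reduction to the skeleton

Fix a skeleton, $L$, and $H$. For a head $B$, let $B^\circ$ be the same head with all its failure-flag inputs set to zero. Given the skeleton, the flags are independent, and each equals one with probability at most $r$. Only $O(L+H)$ flags affect either metric. Uniformly over heads, as $r\to0$,

$$R(B)=\Pr\big(B^\circ\text{ warns in }(t-H,t]\bigm|t\text{ is critical}\big)+o(1),\qquad\beta(B)=\Pr(B_t^\circ=1)+o(1).$$

The same formulas hold for the policies of Section 6, which ignore the flags and have positive warning rates.

For any $K'>K$ and small enough $r$, the constraint $\beta(B)\le K\beta(A)$ therefore implies that $B^\circ$ warns at most $K'$ times as often as $A$. Our bounds are continuous in $K$. It thus suffices to prove them for the limiting quantities and to choose $r$ last.

### B.2 The slow random walk

We prove Theorem 1. Take $n\ge\max\{2,4K\}$, $h=\lceil H/L\rceil$, and $\delta=1/(nh)$. In this subsection, $o(1)$ refers to $n\to\infty$ with $K$ fixed, uniformly in $L$, $H$, and the head.

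**The deadband rule.** The walk is reversible, with stationary probabilities $\pi(i)=\delta\pi(0)$ for $i\ge1$. Every allowed transition other than $(0,0)$ has stationary probability $\phi=\delta\pi(0)/2$. The transition $(0,0)$ has probability at least $\phi/\delta$. An excursion from $0$ reaches $n$ with probability $1/n$, so the rule issues $\phi/n$ warnings per block.

Condition on a critical observation, and let $Y_k$ be the level $k$ blocks earlier. By reversibility, $Y$ is the same walk started at $Y_0=n$. Its hitting time $\tau$ of $0$ has mean $n(n+1)$. If $\tau\le h$, the rule has warned at most $(h-1)L<H$ observations earlier. Hence

$$R(A)\ge1-n(n+1)/h. \tag{5}$$

**The head's budget.** The decisions in one block depend only on the levels and noise of that block and the preceding one. Let $p(i,i')$ be the probability of at least one warning in a block at level $i'$ preceded by level $i$. The head issues at most $K\phi/n$ warnings per block, so

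$$\sum_{e\ne(0,0)}p(e)\le K/n,\qquad p(0,0)\le K\delta/n. \tag{6}$$

**Dependence between blocks.** Fix the levels. Let $E_1,\dots,E_h$ be the warning events of the last $h$ blocks in time order, with probabilities $p_j\le p_*:=K/n\le1/4$. Each $E_j$ is independent of $(E_i)_{i\le j-2}$.

Let $\xi_j$ be the probability of $E_j$ given that no earlier $E_i$ occurs, with $\xi_0=0$. Dropping the condition on $E_{j-1}$ in the numerator gives $\xi_j\le p_j/(1-\xi_{j-1})$. By induction, $\xi_j\le p_j/(1-2p_*)\le2p_*$. With $\alpha=(1-2p_*)^{-2}=1+o(1)$, it follows that

$$\Pr(\text{no }E_j\text{ occurs})=\prod_j(1-\xi_j)\ge\exp\Big(-\alpha\sum_jp_j\Big).$$

Put $\Lambda=\sum_{k<\tau}p(Y_{k+1},Y_k)$. After time $\tau$, the walk stays at $0$ for $h$ steps with probability at least $1-1/(2n)$, independently of its earlier path. On that event, (6) gives $\sum_jp_j\le\Lambda+K/n^2$. The last $h$ blocks contain the warning window, so

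$$1-R(B)\ge(1-o(1))\,\mathbb Ee^{-\alpha\Lambda}. \tag{7}$$

**A change of measure.** Let $P$ be the law of $(Y_0,\dots,Y_\tau)$. For another law $Q$ on these paths, Jensen's inequality gives

$$-\log\mathbb E_Pe^{-\alpha\Lambda}\le\alpha\,\mathbb E_Q\Lambda+\mathrm{KL}(Q\|P). \tag{8}$$

We choose $Q$ so that it uses no transition too often. Let $\rho=K/(1+K)$ if $K\le1$, and $\rho=\sqrt K/2$ if $K\ge1$. Define

$$\gamma(x)=\int_0^x(1-2\rho y)_+\,dy,\qquad g_i=n\gamma(i/n),\qquad V_i=g_i+g_{i-1}+1.$$

Under $Q$, the walk moves down from $i\ge1$ with probability $(g_{i-1}+1)/V_i$. Otherwise it moves up, or stays if $i=n$.

The numbers $V_i$ satisfy $V_i=\mathbf 1\{i=n\}+\sum_{j=1}^nV_jQ(j,i)$. This system has a unique solution because the walk is absorbed at $0$. Thus $V_i$ is the expected number of visits to $i$, and the two transitions out of $i$ have expected counts $g_i$ and $g_{i-1}+1$. Both counts are at most $n\gamma(1)+1$, so (6) gives

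$$\mathbb E_Q\Lambda\le K\gamma(1)+o(1). \tag{9}$$

Let $d_i=g_{i-1}+1-g_i$. Then $0\le d_i\le2\rho i/n$, and concavity of $\gamma$ gives $V_i\ge i\gamma(1)$. Hence $d_i/V_i=O(1/n)$ uniformly in $i$.

The divergence of $\mathrm{Ber}((1-u)/2)$ from $\mathrm{Ber}(1/2)$ is $u^2/2+O(u^4)$. We apply this with $u=d_i/V_i$ and sum over the expected visits. Bounded convergence then yields

$$\mathrm{KL}(Q\|P)=\sum_{i=1}^n\frac{d_i^2}{2V_i}+o(1)=\int_0^1\frac{(1-\gamma'(x))^2}{4\gamma(x)}\,dx+o(1). \tag{10}$$

The integrand equals $\rho^2x/(1-\rho x)$ for $x\le1/(2\rho)$, and equals $\rho$ beyond that point.

- If $K\le1$, the integral is $-\rho-\log(1-\rho)$ and $K\gamma(1)=\rho$. Their sum is $\log(1+K)$.
- If $K\ge1$, the integral is $\rho-1+\log2$ and $K\gamma(1)=\rho$. Their sum is $\sqrt K-1+\log2$.

In both cases the sum is $-\log m(K)$. Equations (7)–(10) give $1-R(B)\ge m(K)-o(1)$.

To finish, choose $n$ large, then $h_0$ large enough for (5), and finally $r$ small as in B.1. This proves Theorem 1. □

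### B.3 Two states

Take $H=n^2$ and $\delta=n^{-3}$. The policy's warning rate is $\pi(0)\delta=\pi(1)/n$. Seen backward from a critical observation, the current stay in state $1$ has a geometric length $\tau$ with mean $n$. Hence $R(A)\to1$ as $n\to\infty$.

Given the states, a $1$-head makes independent decisions with probabilities $p_0$ and $p_1$. A warning rate at most $K$ times the policy's forces $p_0\le K\delta$ and $p_1\le K/n$.

With probability at least $1-H\delta$, the $H$ observations before the current stay are all in state $0$. Therefore, for large $n$,

$$1-R(B)\ge(1-H\delta)(1-HK\delta)\,\mathbb E(1-K/n)^\tau\longrightarrow\frac1{1+K}.$$

This gives $K_1(\varepsilon)\ge1/\varepsilon-1$.

For general $L$, Theorem 1 excludes every $K$ with $m(K)>\varepsilon$. These are the values $K<1/\varepsilon-1$ when $\varepsilon\ge1/2$, and $K<\kappa^2$ when $\varepsilon\le1/2$. Proposition 1(a) and (b) supply the upper bounds, which completes the proof of Theorem 2. □

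### B.4 Periodic load

Let $d=H-1$. The window ending at a critical observation contains that observation, the preceding critical one, and the $d-1$ observations between them. In the limit of B.1, the policy has recall one and issues $1/2$ warning per period.

Let $C_j$ be the head's decision at the $j$th critical observation, and let $p=\Pr(C_j=1)$. At equal FPR, the head issues on average at most $1/2-p+o(1)$ other warnings per period, where now $r\to0$. Also,

$$\Pr(C_0=C_1=0)-\Pr(C_0=C_1=1)=1-2p.$$

A union bound therefore gives

$$1-R(B)\ge\Pr(C_0=C_1=0)-(1/2-p)-o(1)=\tfrac12\Pr(C_0=C_1)-o(1).$$

Group the noise into blocks of length $d$ ending at critical observations. Each $C_j$ is the same function of the last $k=\lceil L/d\rceil$ blocks. If $L<H$, then $k=1$. The decisions are then independent, so $\Pr(C_0=C_1)\ge1/2$ and $\Delta(L,H)\ge1/4$.

For general $k$, let $k'$ be the odd member of $\{k+1,k+2\}$. Arrange $k'$ independent blocks in a cycle, and apply the function to each run of $k$ consecutive blocks. Each adjacent pair of outputs uses $k+1$ distinct blocks and so has the law of $(C_0,C_1)$. Binary outputs cannot alternate around an odd cycle. Hence $\Pr(C_0=C_1)\ge1/k'$, and

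$$\Delta(L,H)\ge\frac1{2(k+2)}\ge\frac{H-1}{2L+6H}.$$

The upper bounds in Theorem 3 follow from Proposition 1(a) with $K=1$ and Proposition 1(c). The limit $1/2$ then follows from Theorem 1 with $K=1$. □
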